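# Ex-Post Equilibria in Bayesian Action-Graph Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian action-graph games (BAGGs) store utilities separately from the type distribution, which makes them a natural setting for ex-post equilibrium. We determine how much of their tractability survives when the prior is removed. We consider BAGGs whose utilities lie in $[-1,1]$, whose function nodes are counting nodes, and whose action nodes have in-degree at most a constant $d$. Under any one independent prior, an equilibrium of such a game can be verified in polynomial time. We show that the largest ex-post gain from abandoning a supported action can be approximated within $\varepsilon$ in time $\mathrm{poly}(\text{size})\cdot 2^{O(\log^{d+1}(1/\varepsilon))}$. For every $d\ge1$, the exponent $d+1$ cannot be lowered unless satisfiability of length-$m$ formulas is decidable in time $2^{O(m^c)}$ for some $c<1$. This holds even on a fixed action graph with $d+4$ nodes and at most two types per player. We also show that the gap version of the existence problem, with $\varepsilon$ in binary, is $\Sigma_2^p$-complete already for $d=1$.

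## 1 Introduction

Compact representations make it possible to compute with games that have many players. For games of incomplete information, Jiang and Leyton-Brown [11] introduced Bayesian action-graph games. A BAGG with counting function nodes and action nodes of bounded in-degree has utility tables of polynomial size. If types are independent, its expected utilities can be computed in polynomial time [11, Theorems 5 and 9]. The same paper proposes using the representation for questions that do not depend on the prior, and names ex-post equilibria as an example.

We study how far the positive results extend in that direction. A profile is an ex-post equilibrium exactly when it is a Bayes-Nash equilibrium under every independent prior. There are two difficulties. First, there are exponentially many type profiles to check, and under mixed strategies each may induce a different distribution of action counts. Second, an ex-post equilibrium need not exist.

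Our main result measures the first difficulty. For in-degree $d$, verification to accuracy $\varepsilon$ is possible with an overhead of $2^{O(\log^{d+1}(1/\varepsilon))}$ (Theorem 7). Conversely, a formula of length $m$ can be encoded in a verification problem with $\log(1/\varepsilon)=O(m^{1/(d+1)}\log m)$ (Theorem 3). Under the Satisfiability Hypothesis, each additional neighbor therefore costs exactly one more power of $\log(1/\varepsilon)$, and there is no fully polynomial approximation scheme even for $d=1$. As for the second difficulty, the gap version of the existence problem is NP-complete for small constant $\varepsilon$ and $\Sigma_2^p$-complete when $\varepsilon$ is given in binary (Theorem 10).

Several lines of earlier work are related. Hardness results for Bayes-Nash equilibria with a given prior include [2, 8, 13], and Hyafil and Boutilier [9] studied prior-free equilibria based on minimax regret. We know of no earlier complexity results for ex-post equilibria of BAGGs.

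The closest techniques come from anonymous games, where approximation schemes enumerate a cover of the possible distributions of action counts [3, 4, 5]. Diakonikolas, Kane and Stewart [5] gave essentially tight cover sizes for sums of independent variables with $k>2$ outcomes. For fixed $k$, the dependence on $\varepsilon$ is $\exp(\log^{k-o(1)}(1/\varepsilon))$. Our algorithm adapts their method of expanding the logarithm of the Fourier transform. However, $d$ overlapping counters can distinguish $2^d$ outcomes, and we need exponent $d+1$ rather than $2^d$.

The cover lower bounds of [3, 5] restrict only algorithms that enumerate a cover, whereas our conditional bound applies to every algorithm for our problem. Lemma 6 is a constructive relative of the step in [5] that passes from different moments to different generating functions. Moment equations also appear in the hardness proofs of [7]. Recent work on finding Nash equilibria of anonymous games decodes strategies from action counts by interpolation [16]. In our setting a single comparison of two expected utilities must check an entire formula.

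## 2 Preliminaries

### 2.1 Bayesian action-graph games

A BAGG has $n$ players, finite type sets $\Theta_i$, and a directed action graph. Player $i$ with type $\theta_i$ chooses an action node from a set $A_{i,\theta_i}$. The count $c(\alpha)$ is the number of players who choose $\alpha$. A *counting node* holds the total count of a set of action nodes. We call both kinds of node *counters*. A player who chooses $\alpha$ receives a utility $u^\alpha$, given as a table indexed by the values of the neighbors of $\alpha$.

A BAGG has *degree $d$* if all its function nodes are counting nodes and every action node has at most $d$ neighbors. Utilities are rationals in $[-1,1]$. Throughout, $d\ge1$ is fixed, and implicit constants may depend on it.

### 2.2 Ex-post equilibria

Let $U_i(\alpha,\sigma\mid\theta)$ be the expected utility of player $i$ when she chooses $\alpha$ and each $j\ne i$ independently plays $\sigma_j(\cdot\mid\theta_j)$.

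**Definition 1.** *The* gap *of a mixed strategy profile $\sigma$ is*
$$\operatorname{gap}(\sigma)=\max\;\bigl[U_i(\alpha',\sigma\mid\theta)-U_i(\alpha,\sigma\mid\theta)\bigr],$$
*where the maximum is over players $i$, type profiles $\theta$, actions $\alpha$ in the support of $\sigma_i(\cdot\mid\theta_i)$, and $\alpha'\in A_{i,\theta_i}$. An* ex-post equilibrium *is a profile with gap zero.*

This is the well-supported notion of approximation. We consider two promise problems for games of degree $d$ and $0<\varepsilon\le1/2$.

- $\mathrm{Verify}_d$: given a game, $\sigma$ and $\varepsilon$, distinguish $\operatorname{gap}(\sigma)=0$ from $\operatorname{gap}(\sigma)>\varepsilon$.
- $\mathrm{Exist}_d$: given a game and $\varepsilon$, distinguish the case that some profile has gap zero from the case that every profile has gap greater than $\varepsilon$.

We write $N$ for the input length and $\ell=\log_2(1/\varepsilon)$.

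For a given $\theta$, each $U_i$ is computable in polynomial time by convolution. The gap of a *pure* profile is also easy to compute: for each pair $\alpha,\alpha'$, dynamic programming lists the at most $(n+1)^{2d}$ joint values that their neighbors can take. Mixed profiles behave differently.

**Example 2** (Balance game). *Let $w_1,\dots,w_n\ge0$ and $t$ be integers, and let $\delta=1/(1+|t|+\sum_jw_j)$. Player $j$ has a type $x_j\in\{\pm1\}$ and chooses a random sign with mean $\delta x_jw_j$. The sum $Y$ of the signs is determined by one counter, and*
$$E(Y-\delta t)^2=n-\delta^2\sum_jw_j^2+\delta^2\Bigl(\sum_jx_jw_j-t\Bigr)^2.\tag{1}$$
*Minimizing this expectation over type profiles solves a subset sum problem.*

Here $\ell$ bits of accuracy check one equation with $O(\ell)$ bits. In Section 3 they will check about $\ell^d$ such equations simultaneously.

### 2.3 The complexity assumption

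The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17] states that there is no $c<1$ for which satisfiability of CNF formulas of length $m$ is decidable in time $2^{O(m^c)}$. We do not assume the stronger Exponential Time Hypothesis, refutations of which have recently been announced; see [6, 12]. All our reductions are unconditional.

## 3 A Lower Bound for Verification

**Theorem 3.** *For each $d\ge1$, there is a polynomial-time map from CNF formulas of length $m$ to instances of $\mathrm{Verify}_d$ with the following properties.*

1. *The action graph depends only on $d$. It has $d+4$ action nodes and no function nodes. Each player has at most two types.*
2. *$\ell=O(m^{1/(d+1)}\log m)$.*
3. *If the formula is unsatisfiable then $\operatorname{gap}(\sigma)=0$. Otherwise $\operatorname{gap}(\sigma)>\varepsilon$.*

**Corollary 4.** *Deciding whether a profile is an ex-post equilibrium of a degree-$d$ BAGG is coNP-complete. Under SH, $\mathrm{Verify}_d$ cannot be solved in time $N^{O(1)}2^{O(\ell^\beta)}$ for any $\beta<d+1$. Without assuming SH, if a single $\beta$ suffices for every fixed $d$, then every problem in NP can be solved in time $2^{O(N^c)}$ for every $c>0$.*

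*Proof.* A violating type profile is a certificate that $\sigma$ is not an equilibrium, and Theorem 3 gives hardness. An algorithm with exponent $\beta>0$ decides satisfiability in time $2^{O(m^{\beta/(d+1)}\log^\beta m)}$, which gives the other two claims. $\square$

We prove Theorem 3 by packing the formula into a $d$-dimensional grid of bins, showing that a generating function detects an error in any bin, and turning this detector into a deviation.

### 3.1 Packing a formula into bins

Let $D=\max\{2,\lceil m^{1/(d+1)}\rceil\}$, and call the elements of $B=\{1,\dots,D\}^d$ *bins*. An *item* has two *options*, each consisting of a bin and a nonnegative integer weight. Given targets $(n_b,W_b)_{b\in B}$, a *solution* selects one option per item so that each bin $b$ receives exactly $n_b$ items of total weight $W_b$.

**Lemma 5.** *In polynomial time one can construct $n=O(m)$ items and targets that have a solution if and only if the formula is satisfiable. All weights and target weights are at most $2^{O(D)}$, and $\sum_bn_b=n$.*

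*Proof.* The standard linear-size reductions [15] give an instance of positive 1-in-3-SAT with $O(m)$ clauses. Create a register with target 1 for each clause. For each variable $x$ with $k_x\ge1$ occurrences, create a register with target $k_x$, and an item that adds either $k_x$ or 0 to it. For each occurrence of $x$, create an item that adds 1 either to the register of $x$ or to that of the clause.

The register of $x$ can meet its target exactly when all or none of its occurrences go to their clauses. Thus all targets can be met if and only if the instance is satisfiable.

Give each register enough bits to hold its largest possible total. Each needs $O(\log m)$ bits, and together they need $O(m)$. Assign the registers one at a time to a bin that currently has the fewest bits. Each bin receives $O(m/D^d+\log m)=O(D)$ bits. Treat the registers in a bin as disjoint bit fields of one integer. This defines the weights and the $W_b$, and no carries occur between fields.

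Finally, give each item a twin whose options name the same two bins, with weight zero. Let $n_b$ be the number of options of original items that name $b$. Letting every twin take the option opposite to its original meets all the count targets and changes no weight. $\square$

### 3.2 Detecting an error in any bin

Put $\tau_b=b/(4dD)$, so that $\|\tau_b\|_1\le1/4$. For $a\in\mathbb Z^B$ and $w\in[0,1]^d$, define
$$F_a(w)=\sum_ba_b\ln(1+\tau_b\cdot w),\qquad G_a(w)=\sum_ba_b\frac{w_1}{1+\tau_b\cdot w}.$$

**Lemma 6.** *Given $\Lambda\le D^{O(D)}$, one can compute a set $Z\subset[0,1/n]^d$ of size $O(D^d)$ and a rational $\gamma$ with $D^{-O(D)}\le\gamma\le1$ such that*
$$\max_Z|F_a|\ge\gamma\quad\text{and}\quad\max_Z|G_a|\ge\gamma$$
*for every nonzero $a\in\mathbb Z^B$ with $\|a\|_1\le\Lambda$.*

*Proof.* Let $R=dD+1$ and $K=R+D$. Take $Z=\{0,h,\dots,Kh\}^d$, where $h\le1/(nK)$ is chosen below. Let $F$ be either $F_a$ or $G_a$.

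The matrix $(b^\nu)_{b,\nu\in B}$ is a tensor power of a nonsingular Vandermonde matrix. Hence $\sum_ba_bb^\nu$ is a nonzero integer for some $\nu\in B$. Write $|\nu|=\sum_k\nu_k$. Up to sign, the coefficient of $w_1w^\nu$ in $G_a$ is
$$\binom{|\nu|}{\nu_1,\dots,\nu_d}\sum_ba_b\tau_b^\nu,$$
and the coefficient of $w^\nu$ in $F_a$ is this number divided by $|\nu|$. So $F$ has a Taylor coefficient of degree at most $R$ with absolute value at least $\gamma_0=(4dD)^{-dD}/(dD)$.

The absolute values of all Taylor coefficients of $F$ sum to at most $2\Lambda$. If $P$ is the truncation of $F$ to total degree $K$, then $|F-P|\le2\Lambda(Kh)^K$ on $Z$.

Each Lagrange basis polynomial for the nodes $0,\dots,K$ has coefficients bounded by $(K+1)!$. Interpolating in each coordinate, every coefficient of $u\mapsto P(hu)$ has absolute value at most $((K+2)!)^d\max_Z|P|$. Therefore
$$\max_Z|F|\ge h^R\left(\frac{\gamma_0}{((K+2)!)^d}-2\Lambda K^Kh^D\right)\ge h^R\bigl(D^{-CD}-D^{CD}h^D\bigr)$$
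for an integer constant $C$ that does not depend on $h$.

Choose $h=D^{-C'}$, with an integer constant $C'\ge2C+1$ large enough that $h\le1/(nK)$. This is possible because $n=O(D^{d+1})$. Then $\gamma=h^RD^{-CD}/2$ works. $\square$

### 3.3 The game

*Proof of Theorem 3.* Each item becomes a player whose two types are its options. For a type profile $\theta$, let $a(\theta)\in\mathbb Z^B$ list the bins' item counts minus their targets. Let $a'(\theta)$ list their weights minus their targets. Thus $\theta$ is a solution exactly when $a=a'=0$.

Choose an integer $\Lambda\le D^{O(D)}$ that, for all $\theta$, bounds $\|a\|_1$, $\|a'\|_1$, $\sum_bW_b$, and the sum of the squared selected weights. Take $Z$ and $\gamma$ from Lemma 6, and set
$$\delta=\frac{\gamma}{10\Lambda|Z|},\qquad\kappa=\frac{\delta^2\gamma^2}{10|Z|}.$$
To the option $(b,W)$ assign the vector $t=\tau_b+(\delta W,0,\dots,0)$, which has $\|t\|_1<1/2$. Write $t_j$ for the vector selected by $\theta_j$, and define
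$$T(w)=\sum_b\left(n_b\ln(1+\tau_b\cdot w)+\frac{\delta W_bw_1}{1+\tau_b\cdot w}\right),\qquad\Delta_\theta(w)=\sum_j\ln(1+t_j\cdot w)-T(w).$$
On $Z$, both $T$ and the sum over $j$ lie in $[0,1/2]$, so $|\Delta_\theta|\le1/2$. Since $|\ln(1+y)-y|\le y^2$ for $y\ge0$, we have
$$|\Delta_\theta-F_a-\delta G_{a'}|\le\delta^2\Lambda=\frac{\delta\gamma}{10|Z|}\quad\text{on }Z.$$
There are three cases.

- If $a=a'=0$, then $|\Delta_\theta|\le\delta\gamma/(10|Z|)$ throughout $Z$.
- If $a=0$ and $a'\ne0$, then $|\Delta_\theta|\ge0.9\,\delta\gamma$ somewhere on $Z$.
- If $a\ne0$, note that $|\delta G_{a'}|\le\delta\Lambda\le\gamma/10$. So $|\Delta_\theta|\ge0.8\,\gamma\ge0.9\,\delta\gamma$ somewhere on $Z$.

Let $\psi(y)=e^y-1-y$, which lies between $y^2/3$ and $y^2$ for $|y|\le1$. Writing $\langle\cdot\rangle$ for the average over $w\in Z$, we obtain
$$\langle\psi(\Delta_\theta)\rangle\le\kappa/10\ \text{ if $\theta$ is a solution},\qquad\langle\psi(\Delta_\theta)\rangle\ge2\kappa\ \text{ otherwise}.\tag{2}$$

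We now express this penalty through two actions. One supplies its exponential term and the other its linear term.

The action nodes are $0,1,\dots,d,*,\mathit{stay},\mathit{go}$. Every type of every item player has action set $\{0,1,\dots,d,*\}$. These actions have no neighbors and utility zero. Under $\sigma$, a type with vector $t$ chooses $k\in\{1,\dots,d\}$ with probability equal to the $k$th coordinate of $t$. It chooses $*$ with probability $\langle\ln(1+t\cdot w)\rangle\le1/2$, and chooses 0 otherwise.

One further player, the observer, has a single type and actions $\{\mathit{stay},\mathit{go}\}$. Under $\sigma$ she stays. The neighbors of *stay* are $1,\dots,d$, and the only neighbor of *go* is $*$. Her utilities are
$$u^{\mathit{stay}}=\Bigl\langle e^{-T(w)}\prod_{k=1}^d(1+w_k)^{c(k)}\Bigr\rangle,\qquad u^{\mathit{go}}=1+\kappa+c(*)-\langle T\rangle.$$
By independence, $E\prod_k(1+w_k)^{c(k)}=\prod_j(1+t_j\cdot w)$. At $\theta$, staying is therefore worth $\langle e^{\Delta_\theta}\rangle$, and going is worth $1+\kappa+\langle\Delta_\theta\rangle$. The observer's gain from deviating is exactly
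$$\kappa-\langle\psi(\Delta_\theta)\rangle.$$

To make the data rational, approximate the table entries within $\kappa/10$. Approximate the probabilities of $*$ within $\kappa/(10n)$, keeping them in $[0,1/2]$ and compensating on action 0. The gain changes by at most $0.3\kappa$. By (2), it is now at least $0.6\kappa$ at solutions and negative at all other type profiles.

Dividing the utilities by $n+3$ puts them in $[-1,1]$. Take $\varepsilon=\kappa/(2(n+3))$, so that $\ell=O(D\log D)$. The item players never gain by deviating, so property 3 holds. The tables have $O(n^d)$ entries, each computable to the required precision in polynomial time. $\square$

## 4 Computing the Ex-Post Gap

We now show that the exponent in Corollary 4 is attained.

**Theorem 7.** *The gap of a mixed profile in a degree-$d$ BAGG can be approximated within $\varepsilon$ in deterministic time $N^{O(1)}2^{O(\ell^{d+1})}$. The numbers of types and actions are unrestricted, and counters may overlap.*

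Enumerate $i,\theta_i,\alpha,\alpha'$ in Definition 1. Every other player contributes a random vector in $\{0,1\}^d$ to the neighbors of $\alpha$, and another to the neighbors of $\alpha'$. It therefore suffices to approximate
$$\max_\theta\ \sum_{r=1}^kE\,f_r(S^r(\theta))\tag{3}$$
for constant $k$. Here $f_r:\{0,\dots,n\}^d\to[-1,1]$ is a table, extended by zero where undefined. Each $S^r(\theta)$ is a sum of $n$ independent vectors in $\{0,1\}^d$, and the law of the $j$th vector depends only on $\theta_j$. We treat $k=1$ first.

### 4.1 Fourier estimates

Let $\eta=(\varepsilon/C)^{d+4}$ for a large constant $C$. Round all the laws so that their probabilities are multiples of $1/\lceil n/\eta\rceil$. This changes (3) by $O(\eta)$.

For each type of each player $j$, fix a most likely outcome $o_j$. For $x\in\mathcal X=\{-1,0,1\}^d\setminus\{0\}$, let $p_{j,x}$ be the probability of $o_j+x$. We suppress the dependence on the type. For a full or partial type profile, put $o=\sum_jo_j$ and $s_x=\sum_jp_{j,x}$. The pair $(o,s)$ takes $(n/\eta)^{O(1)}$ values.

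Choose a prime $Q>\max\{n,d!\}$ with $Q=O(n)$. For $\xi\in\mathbb Z_Q^d$, define
$$e_x=\exp(2\pi\mathrm i\,\xi\cdot x/Q)-1,\qquad y_j=\sum_xp_{j,x}e_x,\qquad V_s=\sum_xs_x|e_x|^2.$$
The characteristic function of $S(\theta)$ is
$$\varphi_\theta(\xi)=\exp(2\pi\mathrm i\,\xi\cdot o/Q)\prod_j(1+y_j).$$

**Lemma 8.** *Let $c_0=2^{-d-1}$. Every full type profile satisfies $|\varphi_\theta|\le e^{-c_0V_s}$. If $\theta,\theta'$ have the same $(o,s)$ and $|\varphi_\theta-\varphi_{\theta'}|\le\zeta\le1$ everywhere, then the laws of $S(\theta)$ and $S(\theta')$ have $L_1$ distance $O(\zeta^{2/(d+4)})$.*

*Proof.* Expand $|1+y_j|^2$ over pairs of outcomes, and retain only the losses from pairs that include $o_j$. Since $o_j$ has probability at least $2^{-d}$,
$$|1+y_j|^2\le1-2^{-d}\sum_xp_{j,x}|e_x|^2.$$
Multiplying over $j$ proves the first claim.

Let $\Sigma=\sum_x(1+s_x)xx^\top$. This matrix dominates the identity and the covariance matrices of both sums. The sums have a common mean $\mu$. For $\rho\ge1$, consider the ellipsoid $(z-\mu)^\top\Sigma^{-1}(z-\mu)\le\rho^2$. By Markov's inequality, each law has mass at most $d/\rho^2$ outside it. It contains $O(\rho^d\sqrt{\det\Sigma})$ integer points, because the unit cubes centered at those points lie in the ellipsoid of radius $\rho+\sqrt d$.

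By the Cauchy–Binet formula, some basis $\mathcal B\subset\mathcal X$ of $\mathbb R^d$ satisfies $\det\Sigma=O(\prod_{x\in\mathcal B}(1+s_x))$. Its determinant has absolute value at most $d!$, so it is invertible modulo $Q$. For uniform $\xi$, the residues $\xi\cdot x$ with $x\in\mathcal B$ are thus independent and uniform. Using $|e^{2\pi\mathrm iq/Q}-1|\ge4|q|/Q$ for $|q|\le Q/2$, together with $s_x<Q$, we get
$$E_\xi\,e^{-c_0V_s}\le\prod_{x\in\mathcal B}O\bigl((1+s_x)^{-1/2}\bigr)=O\bigl((\det\Sigma)^{-1/2}\bigr).$$

By Parseval's identity, the squared $L_2$ distance between the laws is at most $2\zeta E_\xi e^{-c_0V_s}$. Applying Cauchy–Schwarz inside the ellipsoid bounds the $L_1$ distance by $2d/\rho^2+O(\rho^{d/2}\zeta^{1/2})$. Take $\rho=\zeta^{-1/(d+4)}$. $\square$

### 4.2 The algorithm

*Proof of Theorem 7.* Enumerate the possible values $s^*$ of $s$ for a full profile. Call a partial profile *admissible* if $s\le s^*$ coordinatewise. Define its *mass* to be
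$$\lambda=\sum_{x:\,s_x^*>0}s_x/s_x^*\le3^d.$$
Mass is additive over disjoint sets of players.

Choose an integer $V_0=O(\ell)$ with $V_0\ge(2/c_0)\ln(2/\eta)$. Compute a set $\Omega$ of frequencies that contains $\{V_{s^*}\le V_0/2\}$ and is contained in $\{V_{s^*}\le V_0\}$. Write $\|\cdot\|$ for the maximum modulus on $\Omega$.

**Keys.** Call a type *light* if $p_{j,x}\le s_x^*/(4V_0)$ for all $x$, and *heavy* otherwise. An admissible profile contains at most $4\cdot3^dV_0$ heavy types. Its *key* consists of:

- the pair $(o,s)$;
- the contribution of the light types to $s$;
- the multiset of the heavy types' vectors $p_j$, rounded down to multiples of $\eta/V_0$.

There are $n^{O(1)}2^{O(\ell^2)}$ keys. The key determines the mass, and the keys of two disjoint partial profiles determine the key of their union.

**Signatures.** By Cauchy–Schwarz, $|y_j|^2\le\sum_xp_{j,x}|e_x|^2$. Hence on $\Omega$ every light type has $|y_j|\le1/2$, and every admissible profile has $\sum_j|y_j|^2\le V_0\lambda$. Choose $R=O(\ell)$ with $3^dV_02^{1-R}\le\eta$. The *signature* of an admissible profile is
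$$\Psi=\sum_{j\text{ light}}\ \sum_{q=2}^R\frac{(-1)^{q+1}}q\,y_j^q.$$
Signatures are additive, and
$$\|\Psi\|\le V_0\lambda,\qquad\Bigl\|\sum_{j\text{ light}}\bigl(\ln(1+y_j)-y_j\bigr)-\Psi\Bigr\|\le\eta.\tag{4}$$
Every signature is a trigonometric polynomial with real coefficients and exponents in $\{-R,\dots,R\}^d$. The signatures therefore lie in a real vector space of dimension at most $M=(2R+1)^d$, however the counters overlap.

Suppose that two full profiles have the same key, with $s=s^*$, and signatures at distance $O(\eta)$. We claim that their characteristic functions differ by $O(\eta)$ everywhere.

Outside $\Omega$, both functions have modulus at most $\eta/2$ by Lemma 8. On $\Omega$, the heavy factors can be paired so that each of the $O(V_0)$ pairs differs by $O(\eta/V_0)$. The key determines $\sum_{j\text{ light}}y_j$, so by (4) the two products of light factors have ratio $e^{O(\eta)}$. All factors have modulus at most one, and the claim follows. By Lemma 8, the two objective values differ by $O(\eta^{2/(d+4)})$.

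**Dynamic programming.** Put the players at the leaves of a balanced binary tree with $H=\lceil\log_2n\rceil+1$ levels. At a leaf, list the admissible types. At an internal node, list the admissible unions of one retained profile from each child.

At each node, prune the profiles of each key greedily. Do so in such a way that every discarded signature is within $\eta\lambda/H$ of a retained one, and retained signatures are more than $\eta\lambda/(2H)$ apart. If $\lambda=0$, all signatures vanish and we retain one profile. Every positive mass is at least $(\eta/n)^{O(1)}$, so the factor of two lets us make these comparisons with polynomially many bits of precision.

By induction, at the $q$th level from the bottom, every admissible profile has a retained representative with the same key and a signature within $q\eta\lambda/H$. Indeed, the children's errors add, as do their masses, and pruning adds at most $\eta\lambda/H$. At the root the distance is $O(\eta)$.

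Evaluate the objective exactly at every retained full profile, for every $s^*$, and return the largest value. For large enough $C$, the total error is at most $\varepsilon$.

By (4) and the usual volume bound for packings in a normed space, the number of profiles retained per key is at most
$$(1+4V_0H/\eta)^M\le n^{O(1)}2^{O(\ell^{d+1})}.$$
Here we used $H^M\le M!\,e^H$. The running time is polynomial in $N$, this quantity and the number of keys.

For constant $k>1$, guess a vector $s^*$ for each of the $k$ sums, and require admissibility for all of them. Use the tuple of their keys, the sum of their masses, and the maximum of their signature distances. The dimension becomes $kM$, and the same analysis applies. $\square$

One can also measure ex-post regret against the average payoff of a type's mixed action. If each type has a bounded number of actions, this is again a problem of the form (3), so the same upper bound holds. The two measures coincide on the instances of Theorem 3, so the lower bound holds too.

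## 5 Existence of an Ex-Post Equilibrium

So far the profile has been part of the input. We now show that the game itself can force the strategies that are hard to check.

Consider a BAGG with zero utilities. A *test* is a pair $(g,g')$ of tables with entries in $[-1,1]$, each depending on at most $d$ counters. A profile *passes within $\varepsilon$* if $E[g-g'\mid\theta]\le\varepsilon$ for every type profile $\theta$. When $g'$ is omitted it is zero.

**Lemma 9.** *Given a zero-utility BAGG and a list of tests, one can add players in polynomial time, each with at most two types and two actions per type, to obtain a degree-$d$ BAGG with the following properties.*

1. *Every profile that passes all tests within 0 extends to an ex-post equilibrium.*
2. *Every profile with gap at most $\varepsilon<1$ restricts to one that passes all tests within $\varepsilon$.*

*Proof.* Add a trigger player with zero utility, whose two types have action sets $\{\mathit{on}\}$ and $\{\mathit{off}\}$. For each test add two single-type players, with fresh action nodes.

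- The *monitor* can *accept*, earning $g'$, or *object*, earning $g$.
- The *supervisor* can *pass*, earning 0, or *flag*. Flagging earns 1 if the counter $c(\mathit{accept})+c(\mathit{on})$ is zero, and $-1$ otherwise.

For the first claim, let all monitors accept and all supervisors pass.

For the second, flagging loses 1 when the trigger is on, so it is not in any supervisor's support. If a monitor never accepted, her supervisor would gain 1 by flagging when the trigger is off. Hence *accept* is in every monitor's support, and objecting gains at most $\varepsilon$ at every type profile. $\square$

Tests can *pin* a type to a distribution $q$. Give the type its own action nodes, and use the test $c(\alpha)-q(\alpha)$ for each of them. Playing $q$ passes within 0, whether or not the type is realized. If the type has $k$ actions, passing within $\varepsilon$ forces total variation distance at most $k\varepsilon$ from $q$.

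**Theorem 10.** *Fix $d\ge1$.*

*(a) With $\varepsilon$ in binary, the promise problem $\mathrm{Exist}_d$ is $\Sigma_2^p$-complete. Hardness holds for $d=1$, with at most two types per player and two actions per type.*

*(b) $\mathrm{Exist}_d$ is solvable in nondeterministic time $N^{O(1)}2^{O(\ell^{d+1})}$. It is NP-complete for every fixed $\varepsilon<1/8$.*

*(c) If the exponent $d+1$ in (b) can be replaced by $\beta>0$, then unsatisfiability of length-$m$ CNF formulas is decidable in nondeterministic time $2^{O(m^{\beta/(d+1)}\log^\beta m)}$.*

*Proof.* **Upper bounds.** An ex-post equilibrium can be rounded, without enlarging any support, to a profile of polynomial bit length and gap at most $\varepsilon/4$. Guess this profile. For (a), check universally that no type profile exhibits a gain greater than $\varepsilon$. For (b), estimate the gap within $\varepsilon/4$ by Theorem 7, and accept if the estimate is at most $\varepsilon/2$.

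**Hardness in (a).** We use Generalized Subset Sum, which is $\Sigma_2^p$-complete [1, 14]. After replacing bits by signs, its input consists of integers $w_1,\dots,w_n\ge0$, $t$ and $r\le n$, and it asks whether
$$\exists x_1,\dots,x_r\in\{\pm1\}\ \ \forall x_{r+1},\dots,x_n\in\{\pm1\}:\quad\sum_jx_jw_j\ne t.$$
Take $\delta$ as in Example 2. There are $n$ main players who choose signs, and every type has its own action nodes. Player $j>r$ has two types $x_j=\pm1$, pinned to mean $\delta x_jw_j$.

Player $j\le r$ has one type, and a single-type partner who also chooses a sign. Let $c_j$ count the plus signs of this pair. Let $\pi_j$ be the law of that count when their means are $\delta w_j$ and $-\delta w_j$. Add the tests $\mathbf 1[c_j=k]-\pi_j(k)$ for $k=0,1,2$.

Finally, let $Y$ be the sum of the main players' signs, and add the test
$$g=\frac{n-\delta^2\sum_jw_j^2+\delta^2-(Y-\delta t)^2}{(n+1)^2}.$$
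Every test uses one counter and has entries in $[-1,1]$. Put $\rho=\delta^2/(n+1)^2$ and $\varepsilon=(\rho/(6n))^2$, and apply Lemma 9. By (1), when the main players have means $\delta x_jw_j$,
$$Eg=\rho\Bigl(1-\bigl(\textstyle\sum_jx_jw_j-t\bigr)^2\Bigr).\tag{5}$$

Given a witness $x_1,\dots,x_r$, let each player $j\le r$ use mean $\delta x_jw_j$, and let her partner use the opposite mean. All tests pass within 0, so an ex-post equilibrium exists.

Conversely, suppose that some profile has gap at most $\varepsilon$, so that all tests pass within $\varepsilon$. Let $\mu,\mu'$ be the means of player $j\le r$ and her partner, and let $P$ be the law of $c_j$. Then $|P(k)-\pi_j(k)|\le2\varepsilon$ for each $k$. Since $\mu+\mu'=2(P(2)-P(0))$ and $\mu\mu'=1-2P(1)$,
$$|\mu+\mu'|\le8\varepsilon,\qquad|\mu\mu'+\delta^2w_j^2|\le4\varepsilon.$$
It follows that $|\mu^2-\delta^2w_j^2|\le12\varepsilon$. So $|\mu-\delta x_jw_j|\le\sqrt{12\varepsilon}$ for some sign $x_j$.

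Every main player is thus within total variation distance $2\sqrt\varepsilon$ of the law assumed in (5). If some choice of the remaining signs gave $\sum_jx_jw_j=t$, then at that type profile
$$Eg\ge\rho-4n\sqrt\varepsilon=\rho/3>\varepsilon.$$
This is a contradiction, so $x_1,\dots,x_r$ is a witness.

**Hardness in (b).** Take a 3-CNF formula with three distinct variables per clause. For each variable, create a single-type player who chooses its value. For each clause, use as a test the indicator that all three falsifying actions are chosen, which depends on one counter. A satisfying assignment passes within 0. If a profile passes within $\varepsilon<1/8$, then each clause has a falsifying action of probability less than $1/2$. The players' more likely values then satisfy the formula. Apply Lemma 9.

**Part (c).** Take the item players of Theorem 3. Give each type its own copies of the $d+2$ actions, and recover $c(1),\dots,c(d),c(*)$ with counting nodes. Pin every type to its strategy under $\sigma$, add the test $(u^{\mathit{go}},u^{\mathit{stay}})$, and apply Lemma 9.

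If the formula is unsatisfiable, an ex-post equilibrium exists. If it is satisfiable, put $\varepsilon'=\varepsilon/(5n(d+2))$. A profile that passes the pinning tests within $\varepsilon'$ violates the last test by more than $\varepsilon-4n(d+2)\varepsilon'\ge\varepsilon'$ at a solution. Hence every profile has gap greater than $\varepsilon'$. Since $\log(1/\varepsilon')=O(m^{1/(d+1)}\log m)$, the claim follows. $\square$

Part (a) implies that deciding the existence of an exact ex-post equilibrium is $\Sigma_2^p$-hard. We do not claim membership in $\Sigma_2^p$ without the promise, since exact equilibria may require irrational probabilities even in complete-information action-graph games, which can represent all finite games [10].

## References

[1] P. Berman, M. Karpinski, L. Larmore, W. Plandowski, and W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *Journal of Computer and System Sciences*, 65(2), 2002.

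[2] V. Conitzer and T. Sandholm. Complexity results about Nash equilibria. In *IJCAI*, 2003.

[3] C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *STOC*, 2016. arXiv:1511.03641.

[4] C. Daskalakis and C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. In *STOC*, 2009.

[5] I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016. arXiv:1511.03592.

[6] *A refutation of #ETH via ring CSPs, and its algorithmic consequences.* Preprint, arXiv:2612.34699.

[7] V. Gandikota, B. Ghazi, and E. Grigorescu. On the NP-hardness of bounded distance decoding of Reed-Solomon codes. In *ISIT*, 2015.

[8] G. Gottlob, G. Greco, and T. Mancini. Complexity of pure equilibria in Bayesian games. In *IJCAI*, 2007.

[9] N. Hyafil and C. Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. In *UAI*, 2004.

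[10] A. X. Jiang, K. Leyton-Brown, and N. Bhat. Action-graph games. *Games and Economic Behavior*, 71(1), 2011.

[11] A. X. Jiang and K. Leyton-Brown. Bayesian action-graph games. In *NIPS*, 2010.

[12] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. Preprint, arXiv:2611.02650.

[13] A. Rubinstein. Inapproximability of Nash equilibrium. In *STOC*, 2015.

[14] M. Schaefer and C. Umans. Completeness in the polynomial-time hierarchy: A compendium. *SIGACT News*, 33(3), 2002; updated 2008.

[15] T. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[16] *Settling the complexity of computing approximate Nash equilibria in anonymous games.* Preprint, arXiv:2612.41106.

[17] R. Stearns and H. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.
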